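# Guaranteed Tensor Decomposition from One Sum-of-Squares Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Tang and Shah that the smallest moment relaxation of the tensor nuclear norm recovers the decomposition of a third order symmetric tensor with incoherent factors. We write one minus their dual polynomial as an explicit sum of squares modulo the sphere. The identity takes two lines to verify, and both the maximizers of the polynomial and the rank of the Gram matrix can be read from it. The proof also weakens the hypothesis on the factor matrix from $\|X^TX-I\|\le 0.0016$ to $X^TX\succ\frac23 I$. An example shows that the constant $\frac23$ cannot be lowered.

## 1. Introduction

Third order moments often determine hidden components that second order moments cannot separate, which makes tensor decomposition a basic tool in data analysis. We consider the recovery of unit vectors $x^p$ and positive weights $\lambda_p$ from the tensor $A=\sum_{p=1}^r\lambda_p\,x^p\otimes x^p\otimes x^p$.

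Tang and Shah (2015) search for the measure of least mass on the sphere whose third moments are the entries of $A$. This least mass is the tensor nuclear norm. Their main theorem says that if $X=[x^1,\dots,x^r]$ satisfies
$$\|X^TX-I_r\|\le 0.0016, \tag{1}$$
then the given decomposition is the unique minimizer, and the smallest semidefinite program (SDP) in the Lasserre hierarchy finds it. The certificate is a cubic form $q$ such that $1-q$ is a sum of squares (SOS) modulo the sphere, with a Gram matrix of the largest possible rank.

Our main contribution is a closed formula for this sum of squares. It proves the whole theorem, including the rank statement, without a perturbation argument. Incoherence is used only to see that $\frac32X^TX-I_r$ is positive definite, so $0.0016$ can be replaced by any number below $\frac13$. We also show that the resulting bound on the smallest eigenvalue of $X^TX$ is sharp. All proofs are given in full and rely on no outside result beyond elementary linear algebra.

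## 2. Connections to Prior Art

The proof of Tang and Shah (2015) has four stages.

1. They construct $q$ for orthonormal factors.
2. They find a Gram matrix for that case and bound its nonzero eigenvalues through a symbolically computed characteristic polynomial.
3. For nearly orthonormal factors, they bound $q$ separately near and far from the factors, using Hessian estimates and a numerical check.
4. They correct the Gram matrix by least squares and compare the correction with the spectral gap.

In the version we consulted, the fourth stage bounds the Euclidean norm of a matrix-vector product by the largest row norm times the $\ell_\infty$ norm of the vector, which is not valid in general. Our identity replaces all four stages.

Several ingredients below are theirs: the optimization problems, the criterion in Proposition 1, the coordinates (5) and the polynomial (7). For the canonical basis vectors, our Gram matrix is the member $a=\frac12$ of the one-parameter family $H_0$ in their Section 7.3, where a different member is chosen. The new step is to group the squares so that the formula remains exact for non-orthogonal factors.

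Orthogonal decompositions are known to attain the nuclear norm (Derksen, 2016; Friedland & Lim, 2018), and SOS relaxations are exact for them (Potechin & Steurer, 2017; Foster & Risteski, 2019). Li et al. (2016) study non-symmetric tensors, again by dividing the domain into near and far regions. Kivva and Potechin (2020) prove degree four exactness for random non-symmetric overcomplete tensors using random matrix estimates. Nie (2017) analyzes the convergence of the hierarchy for general symmetric tensors. We know of no earlier closed-form SOS certificate under (1), and no earlier appearance of the threshold $\frac23$ in this problem.

Our proof of Proposition 1 uses two standard devices. One is to treat a moment vector as a linear functional and apply the Cauchy–Schwarz inequality (see Lasserre, 2009). The other is extraction by whitening and simultaneous diagonalization (cf. Harshman, 1970; Henrion & Lasserre, 2005; Anandkumar et al., 2014).

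## 3. Model and Algorithm

### 3.1. Model for tensor decomposition

Throughout,
$$A=\sum_{p=1}^r\lambda_p\,(x^p)^{\otimes3},\qquad x^p\in\mathbb S^{n-1},\quad\lambda_p>0, \tag{2}$$
and $\mu^\star=\sum_p\lambda_p\delta_{x^p}$. The nuclear norm $\|A\|_*$ is the optimal value of the following problem over finite nonnegative Borel measures on the sphere:
$$\text{minimize }\ \mu(\mathbb S^{n-1})\quad\text{subject to}\quad\int x^{\otimes3}\,d\mu=A. \tag{3}$$
We identify a symmetric tensor $Q$ with the cubic form $q(x)=\langle Q,x^{\otimes3}\rangle$. The constraint in (3) then says that $\int c\,d\mu=\sum_p\lambda_pc(x^p)$ for every cubic form $c$.

### 3.2. Moment relaxation

Let $\mathcal P_d$ be the space of real polynomials in $x$ of degree at most $d$, and put $N=\dim\mathcal P_2=\binom{n+2}{2}$. A vector $y=(y_\alpha)_{|\alpha|\le4}$ defines a linear functional $\ell$ on $\mathcal P_4$ by $\ell(x^\alpha)=y_\alpha$. The smallest relaxation of (3), of order $k=2$, is
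$$
\begin{aligned}
\text{minimize }\quad&\ell(1)\\
\text{subject to }\quad&\ell(c)=\textstyle\sum_p\lambda_pc(x^p)&&\text{for all cubic forms }c,\\
&\ell(f^2)\ge0&&\text{for all }f\in\mathcal P_2,\\
&\ell\big(s\cdot(\|x\|^2-1)\big)=0&&\text{for all }s\in\mathcal P_2.
\end{aligned}\tag{4}
$$
The first constraint sets the third order entries of $y$ equal to those of $A$. The other two are the moment and localizing constraints $M_2(y)\succeq0$ and $L_1(y)=0$. Thus (4) is the SDP (9) of Tang and Shah with $k=2$. We write $\|A\|_{2,*}$ for its value. The functional $\ell^\star(f)=\int f\,d\mu^\star$ is feasible.

Let $\nu(x)$ list the monomials in $\mathcal P_2$. A Gram matrix of an SOS polynomial $\sigma\in\mathcal P_4$ is a matrix $H\succeq0$ with $\sigma=\nu^TH\nu$. Writing $H=\sum_ih_ih_i^T$ gives $\sigma=\sum_if_i^2$ with $f_i=h_i^T\nu$, and conversely. In this correspondence,
$$\operatorname{rank}H=\dim\operatorname{span}\{f_i\}.$$

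## 4. Main Results

We begin with the certificate criterion of Tang and Shah for $k=2$. It is proved in the supplementary material, along with both theorems below.

**Proposition 1.** *Let $x^1,\dots,x^r$ be linearly independent, and consider the following conditions on a cubic form $q$.*

- **(C1)** *$q(x^p)=1$ for all $p$, and $q<1$ at every other point of $\mathbb S^{n-1}$.*
- **(C2)** *$1-q=\sigma+s\cdot(\|x\|^2-1)$, where $s\in\mathcal P_2$ and $\sigma=\nu^TH\nu$ with $H\succeq0$.*
- **(C3)** *The matrix $H$ in (C2) has rank $N-r$.*

*Then:*

1. *Under (C1), $\mu^\star$ is the unique solution of (3).*
2. *Under (C1) and (C2), $\ell^\star$ solves (4), and $\|A\|_{2,*}=\|A\|_*=\sum_p\lambda_p$.*
3. *Under all three conditions, $\ell^\star$ is the unique solution of (4), and $\mu^\star$ can be extracted from it by linear algebra.*

**Theorem 1.** *Suppose that the factors in (2) satisfy $X^TX\succ\frac23I_r$. Then there is a symmetric tensor $Q$ whose cubic form satisfies (C1), (C2) and (C3). Consequently, (2) is the unique decomposition attaining $\|A\|_*=\|A\|_{2,*}$, and it is recovered by solving (4).*

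Condition (1) implies $X^TX\succeq0.9984\,I_r$. Our hypothesis also makes the $x^p$, and hence their tensor cubes, linearly independent. So Theorem 1 contains Theorem 1 of Tang and Shah (2015).

The certificate is as follows. Let the columns of $X_\perp$ be an orthonormal basis of the orthogonal complement of the range of $X$, and set
$$P=[X\ \ X_\perp],\qquad z=P^{-1}x. \tag{5}$$
Each $z_j$ is a linear form in $x$, and $x=x^p$ corresponds to $z=e_p$. Define
$$W=\tfrac32P^TP-I_n=\begin{bmatrix}\frac32X^TX-I_r&0\\0&\frac12I_{n-r}\end{bmatrix}, \tag{6}$$
$$q=\sum_{p\le r}z_p^2\,\big(3\langle x^p,x\rangle-2z_p\big), \tag{7}$$
$$\sigma=(1-\|z\|^2)^2+\sum_{p\le r}z_p^2\,(z-e_p)^TW(z-e_p)+\sum_{p>r}z_p^2\,\big(z^TWz+\tfrac12\big). \tag{8}$$
The hypothesis of Theorem 1 says exactly that $W\succ0$, and the theorem follows from the identity
$$\boxed{\,1-q=\sigma-\tfrac32\|z\|^2\,(\|x\|^2-1).\,} \tag{9}$$

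The next result shows that no other certificate, and no higher level of the hierarchy, can improve the constant.

**Theorem 2.** *Let $0<\tau<\frac23$. For every sufficiently large even $r$, there are unit vectors $x^1,\dots,x^r\in\mathbb R^{r+1}$ such that $X^TX$ has smallest eigenvalue $\tau$ and*
$$\Big\|\sum_{p=1}^r(x^p)^{\otimes3}\Big\|_*<r.$$

In these examples $X^TX$ has one large eigenvalue. They do not decide whether $\frac13$ is the best constant in a two-sided condition of the form (1).

## 5. Extensions

### 5.1. The boundary case

If $X^TX\succeq\frac23I_r$, then $W\succeq0$, so (9) still gives (C2). The lower bound in part 2 of Proposition 1 uses only (C2) and $q(x^p)=1$. Hence
$$\sum_p\lambda_p\le\|A\|_{2,*}\le\|A\|_*\le\sum_p\lambda_p.$$
The decomposition therefore attains both norms at the threshold itself. We make no claim of uniqueness there.

### 5.2. Nearly optimal measures

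The identity also makes (C1) quantitative. Let $\tau\in(\frac23,1]$ be the smallest eigenvalue of $X^TX$, and put $\omega=\frac32-\frac1\tau\in(0,\frac12]$. Then $W\succeq\omega P^TP$.

For a unit vector $x$, let $d(x)=\min_p\|x-x^p\|$ and $m=\frac12\omega\,d(x)^2$, so that $m\le2\omega\le1$. In (8), the factor multiplying $z_p^2$ is at least $\omega\|x-x^p\|^2\ge m$ for $p\le r$, and at least $\omega+\frac12\ge m$ for $p>r$. Thus
$$1-q(x)\ge m\big[(1-\|z\|^2)^2+\|z\|^2\big]\ge\tfrac34m=\tfrac38\,\omega\,d(x)^2.$$
Integrating shows that every measure feasible for (3) satisfies
$$\int d(x)^2\,d\mu\le\frac{8}{3\omega}\big(\mu(\mathbb S^{n-1})-\|A\|_*\big).$$

## 6. Conclusions

The exactness of the smallest moment relaxation for incoherent symmetric tensors follows from one polynomial identity and the positivity of one matrix. The argument applies whenever the smallest eigenvalue of $X^TX$ exceeds $\frac23$, and no smaller constant suffices. It uses coordinates dual to the factors, so overcomplete decompositions would need a different construction.

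## Supplementary Material

### A.1. Proof of Proposition 1

We use the linear forms $z_1,\dots,z_r$ from (5), which satisfy $z_p(x^j)=\delta_{pj}$. They show that evaluation at the $r$ factors maps $\mathcal P_2$ onto $\mathbb R^r$. Hence
$$V=\{f\in\mathcal P_2:\ f(x^1)=\dots=f(x^r)=0\}$$
has dimension $N-r$.

**1.** If $\mu$ is feasible for (3), then
$$\mu(\mathbb S^{n-1})-\sum_p\lambda_p=\int(1-q)\,d\mu\ge0.$$
Equality holds exactly when $\mu$ is concentrated on the factors. In that case $\mu(\{x^p\})=\int z_p^3\,d\mu=\lambda_p$, so $\mu=\mu^\star$.

**2.** Factor $H$ to write $\sigma=\sum_if_i^2$, as in Section 3.2. If $\ell$ is feasible for (4), then
$$\ell(1)-\sum_p\lambda_p=\ell(1-q)=\sum_i\ell(f_i^2)\ge0, \tag{10}$$
with equality for $\ell^\star$.

**3.** Since $\sigma(x^p)=1-q(x^p)=0$, every $f_i$ lies in $V$. By (C3), they span $V$. If $\ell$ is optimal, then (10) gives $\ell(f_i^2)=0$ for all $i$. The Cauchy–Schwarz inequality for the positive semidefinite form $(f,g)\mapsto\ell(fg)$ on $\mathcal P_2$ now gives $\ell(fg)=0$ whenever $f$ or $g$ lies in $V$.

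For arbitrary $f,g\in\mathcal P_2$, both $f-\sum_{p\le r}f(x^p)z_p$ and $g-\sum_{j\le r}g(x^j)z_j^2$ lie in $V$. Each $z_pz_j^2$ is a cubic form, so feasibility gives $\ell(z_pz_j^2)=\lambda_p\delta_{pj}$. Therefore
$$\ell(fg)=\sum_{p,j\le r}f(x^p)g(x^j)\,\ell(z_pz_j^2)=\sum_p\lambda_pf(x^p)g(x^p)=\ell^\star(fg).$$
Such products span $\mathcal P_4$, so $\ell=\ell^\star$.

To extract $\mu^\star$, read off the second moments $\ell^\star(xx^T)=X\Lambda X^T$, where $\Lambda=\operatorname{diag}(\lambda_p)$. This matrix has rank $r$. Factor it as $UU^T$ with $U\in\mathbb R^{n\times r}$. Then $O=U^\dagger X\Lambda^{1/2}$ satisfies $OO^T=I_r$ and $UO=X\Lambda^{1/2}$. The slices $A_i=(A_{ijl})_{j,l}$ obey
$$U^\dagger A_i(U^\dagger)^T=O\operatorname{diag}(x^1_i,\dots,x^r_i)\,O^T,\qquad i=1,\dots,n.$$
Since the factors are distinct, the common unit eigenvectors of these known matrices are the columns $o_p$ of $O$, up to sign. The $n$ eigenvalues belonging to $o_p$ are the coordinates of $x^p$, and $\lambda_p=\|Uo_p\|^2$. ∎

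### A.2. SOS Dual Certificate: Proof of Theorem 1

Take $z$, $W$, $q$ and $\sigma$ from (5)–(8), and write $\rho=\|z\|^2$. The polynomial $q$ is a cubic form in $x$, so it corresponds to a symmetric tensor $Q$.

**The identity.** We have $Pz=x$, so $z^TWz=\frac32\|x\|^2-\rho$. For $p\le r$, we have $Pe_p=x^p$ and $\|x^p\|=1$, so
$$(z-e_p)^TW(z-e_p)=z^TWz+\tfrac12-\big(3\langle x^p,x\rangle-2z_p\big).$$
Adding (7) and (8) therefore gives
$$q+\sigma=(1-\rho)^2+\rho\,\big(\tfrac32\|x\|^2-\rho+\tfrac12\big)=1+\tfrac32\rho\,(\|x\|^2-1),$$
which is (9).

**Condition (C2).** By hypothesis, $W\succ0$. Hence $\sigma$ is the sum of the squares of the following members of $\mathcal P_2$:

- the polynomial $1-\rho$;
- the entries of $z_pW^{1/2}(z-e_p)$, for $p\le r$;
- the entries of $z_pW^{1/2}z$ and the polynomial $z_p/\sqrt2$, for $p>r$.

Call them $f_i$, and let $H$ be the corresponding Gram matrix. Then (9) gives (C2) with $s=-\frac32\rho$.

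**Condition (C3).** Since $W^{1/2}$ is invertible, the $f_i$ have the same span as
$$1-\rho,\qquad z_pz_j\ \ (p\ne j),\qquad z_p^2-z_p\ \ (p\le r),\qquad z_p,\ z_p^2\ \ (p>r). \tag{11}$$
Take each product $z_pz_j$ once and adjoin $z_1,\dots,z_r$. The resulting list has $1+\binom n2+2n=N$ members. Its span contains every monomial in $z$ of degree at most two, so it is a basis of $\mathcal P_2$. Thus $\operatorname{rank}H=N-r$.

**Condition (C1).** On the sphere, $1-q=\sigma\ge0$, with equality exactly at the common zeros of (11). At such a zero, $z_p\in\{0,1\}$ for $p\le r$, $z_p=0$ for $p>r$, and $\rho=1$. So $z$ is one of $e_1,\dots,e_r$. Conversely, each of these points is a common zero. They correspond to $x=x^1,\dots,x^r$, which proves (C1).

Proposition 1 gives the remaining assertions. ∎

### A.3. Sharpness: Proof of Theorem 2

Let $r$ be even, and let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$, with coordinates $x_0,\dots,x_r$. For $u^2+v^2=1$, put
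$$T(u,v)=\sum_{p=1}^r\big(ue_p+(-1)^pve_0\big)^{\otimes3}.$$
Then $\|T(u,v)\|_*\le r$. As a cubic form,
$$T(u,v)=u^3\sum_{p=1}^rx_p^3+3u^2v\,x_0\sum_{p=1}^r(-1)^px_p^2+3uv^2\sqrt r\,x_0^2h, \tag{12}$$
where $h=r^{-1/2}\sum_{p=1}^rx_p$. The terms in $x_0^3$ cancel because $r$ is even.

Take $a=\sqrt\tau$, $b=\sqrt{1-\tau}$ and $x^p=ae_p+(-1)^pbe_0$. Then $X^TX$ is $\tau I_r$ plus a positive semidefinite matrix of rank one, so its smallest eigenvalue is $\tau$. We must show that $\|T(a,b)\|_*<r$.

Let $a_0=\sqrt{2/3}$ and $b_0=\sqrt{1/3}$. The maximizers of $u^2v$ on the unit circle are exactly $(\pm a_0,b_0)$. Since also $a<a_0$ and $b>b_0$, the numbers
$$\eta=\frac{a^3}{a_0^3},\qquad\theta=\frac{a^2b}{a_0^2b_0}$$
satisfy $0<\eta<\theta<1$. Comparing the three coefficients in (12) gives
$$T(a,b)=\frac{\theta+\eta}{2}\,T(a_0,b_0)+\frac{\theta-\eta}{2}\,T(-a_0,b_0)+\kappa\sqrt r\,x_0^2h,$$
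where $\kappa=3a\,(1-\frac32\tau)>0$.

The linear forms $x_0$ and $h$ are orthonormal, and
$$6x_0^2h=(h+x_0)^3+(h-x_0)^3+2(-h)^3.$$
Hence $\|x_0^2h\|_*\le(4\sqrt2+2)/6<2$. By the triangle inequality,
$$\|T(a,b)\|_*\le\theta r+2\kappa\sqrt r.$$
Both $\theta<1$ and $\kappa$ depend only on $\tau$, so the right side is less than $r$ for all sufficiently large $r$. ∎
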